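\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Erase}{\textup{\texttt{Erase}}}
\newcommand{\Detect}{\textup{\texttt{Detect}}}
\newcommand{\True}{\textup{\texttt{True}}}
\newcommand{\False}{\textup{\texttt{False}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}

\title{Erasing Text Watermarks with One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the impossibility theorem of \citet{sato2023}, which says that a single function erases every text watermark that has small distortion and no false positives. We shorten its proof to one pointwise estimate. The saving is modest: the eraser and the reason it works are those of the original proof, and we fall short of a simpler proof by a different idea. We show, however, that the estimate leaves little to choose. In a one-parameter form, it proves the theorem for every metric space, output distribution, and eraser for which the theorem is true. These include cases in which the original nearest-point eraser is undefined. Under a simple geometric condition, nearest-point maps are the only possible erasers. We also show that the theorem as printed needs a hypothesis that its proof uses tacitly, since it fails on a countable metric space with a perfect detector.
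\end{abstract}

\section{Introduction}

A text watermark lets a validator recognize the output of a large language model (LLM)~\citep{kirchenbauer2023}. Its value depends on how hard it is to remove. \citet[Theorem 3.4]{sato2023} gave a general negative answer. If a watermark raises the expected loss by at most $\varepsilon$, moves the text by at most $\varepsilon'$ on average, and has no false positives, then it can be erased at a total cost of $\varepsilon+\varepsilon'$. The eraser needs to know only the unwatermarked model.

Their proof, the simplest we know of, is already short. It maps each text to the nearest possible output of the model and then bounds a chain of expectations. A simpler proof would have to shorten the estimate or use an easier eraser. We do the first, to a small extent, and prove that the second is in general impossible.

This paper makes three contributions.
\begin{itemize}
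\item We reduce the original argument to one pointwise estimate (Theorem~\ref{thm:main}). This step changes the presentation only.
\item We give a proof of about the same length under a weaker hypothesis (Proposition~\ref{prop:general}), and we show that this hypothesis is necessary (Theorem~\ref{thm:rigid}). The proof therefore covers every case in which the theorem holds.
\item We show by a counterexample that the theorem does not hold on arbitrary metric spaces. For discrete models, an arbitrarily small additive error repairs it.
\end{itemize}

\section{Problem Setting}\label{sec:setting}

Fix a metric space $(\cX,d)$ of texts and the distribution $\mu$ of the unwatermarked output. The set
\begin{align*}
\cS \stackrel{\text{def}}{=} \{s\in\cX \mid \mu(\{s\})>0\}
\end{align*}
is countable, and we fix an enumeration of it. An \emph{instance} consists of a random prompt $C$, an output $X=f(C)$ with law $\mu$, a watermarked output $X_k=g(C,k)$ for a key $k$, a real-valued loss $\cL(x,c)$ that is $1$-Lipschitz in $x$, a detector $\Detect$, and real numbers $\varepsilon>0$, $\varepsilon'\ge0$, and $\delta\in[0,1]$ such that
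\begin{align}
\E[\cL(X_k,C)-\cL(X,C)] &\le \varepsilon, \label{eq:loss}\\
\Pr[\Detect(X_k,k)=\True] &\ge 1-\delta, \label{eq:tp}\\
\Pr[\Detect(X,k)=\False] &= 1, \label{eq:fp}\\
\E[d(X,X_k)] &\le \varepsilon'. \label{eq:dist}
\end{align}
All maps are assumed measurable. We call $\Erase\colon\cX\to\cX$ a \emph{universal eraser} if every instance satisfies
\begin{align}
\Pr[\Detect(\Erase(X_k),k)=\False] &= 1, \label{eq:erased}\\
\E[\cL(\Erase(X_k),C)-\cL(X,C)] &\le \varepsilon+\varepsilon'. \label{eq:quality}
\end{align}
Such a map depends only on $(\cX,d,\mu)$. Theorem 3.4 of \citet{sato2023} asserts that one exists.

\section{Proposed Proof}

\subsection{Impossibility Theorem}

\begin{theorem}[Impossibility Theorem, Informal]
Rounding a text to the closest possible output of the model removes the watermark at little cost in quality.
\end{theorem}

The precise version makes explicit two assumptions that the original proof uses without stating them.

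\begin{theorem}[Impossibility Theorem, Formal; \citealp{sato2023}]\label{thm:main}
Suppose that $\mu(\cS)=1$ and that every text has a nearest point in $\cS$. Then a universal eraser exists.
\end{theorem}

\begin{proof}
Let $\Erase(y)$ be the first nearest point to $y$ in $\cS$. By Eq.~\ref{eq:fp}, no point of $\cS$ is flagged, which gives Eq.~\ref{eq:erased}. Almost surely $X\in\cS$, and then
\begin{align}
\cL(\Erase(X_k),C)-\cL(X_k,C)\le d(\Erase(X_k),X_k)\le d(X,X_k). \label{eq:line}
\end{align}
The right side has mean at most $\varepsilon'$, and adding Eq.~\ref{eq:loss} gives Eq.~\ref{eq:quality}.
\end{proof}

Both assumptions hold when $\cX$ is finite. They also hold for strings over a finite alphabet with an integer-valued metric, such as the edit distance. If only $\mu(\cS)=1$ is known, fix $\eta>0$ and let $\Erase(y)$ be the first $s\in\cS$ with $d(y,s)\le\inf_{s'\in\cS}d(y,s')+\eta$. The same proof then gives the bound $\varepsilon+\varepsilon'+\eta$. The error $\eta$ cannot be dropped.

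\medskip\noindent\textbf{Counterexample.}
Let $\cX$ consist of a root $o$ and the rays $\{(n,t)\mid t\in\mathbb{Q}_{>0}\}$ for $n=1,2,\dots$. Put $|o|=0$ and $|(n,t)|=t$. The distance between $x$ and $x'$ is $\bigl||x|-|x'|\bigr|$ if they lie on the same ray, and $|x|+|x'|$ otherwise. This is a tree metric on a countable set. Let
\begin{align*}
\Pr[C=n]=p_n=2^{-n},\qquad r_n=1+1/n,\qquad f(n)=s_n=(n,r_n).
\end{align*}
Let $\cL(x,n)=-|x|$ on ray $n$ and $\cL(x,n)=|x|$ elsewhere. This loss is $1$-Lipschitz. The detector flags exactly the texts outside $\cS=\{s_1,s_2,\dots\}$. For a key $k\in\{1,2,\dots\}$, let
\begin{align*}
g(k,k)=o,\qquad g(n,k)=(n,r_n+p_k)\quad(n\ne k).
\end{align*}
Eqs.~\ref{eq:loss}--\ref{eq:dist} hold with
\begin{align*}
\delta=0,\qquad \varepsilon=p_kr_k-(1-p_k)p_k>0,\qquad \varepsilon'=p_kr_k+(1-p_k)p_k.
\end{align*}
Suppose that $\Erase$ satisfies Eq.~\ref{eq:erased} for all keys. Then it sends every watermarked text into $\cS$, and in particular $\Erase(o)=s_m$ for some $m$. Take $k=m+1$. Since $s_n$ minimizes $\cL(\cdot,n)$ over $\cS$, every prompt contributes a nonnegative amount to the left side of Eq.~\ref{eq:quality}. The prompt $k$ alone contributes
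\begin{align*}
p_k(r_m+r_k)>2p_kr_k=\varepsilon+\varepsilon'.
\end{align*}
Thus no eraser works for all keys, even if it knows the prompt distribution, $f$, $g$, $\cL$, and $\Detect$.

\subsection{Erasers without Nearest Points}

Eq.~\ref{eq:line} compares the erased text with $X_k$. One can also compare it with $X$, and averaging the two comparisons gives a more general result.

\begin{proposition}\label{prop:general}
Suppose that $\mu(\cS)=1$ and that $\Erase\colon\cX\to\cS$ and $\lambda\in[0,1]$ satisfy
\begin{align}
\lambda\,d(\Erase(y),y)+(1-\lambda)\,d(\Erase(y),s)\le d(y,s)\qquad(y\in\cX,\ s\in\cS). \label{eq:key}
\end{align}
Then $\Erase$ is a universal eraser, and Eq.~\ref{eq:quality} holds with the bound $\lambda\varepsilon+\varepsilon'$.
\end{proposition}

\begin{proof}
No point of $\cS$ is flagged, so Eq.~\ref{eq:erased} holds. Write $Z=\Erase(X_k)$ and $\ell=\cL(\cdot,C)$. Almost surely,
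\begin{align*}
\ell(Z)-\lambda\ell(X_k)-(1-\lambda)\ell(X)\le\lambda\,d(Z,X_k)+(1-\lambda)\,d(Z,X)\le d(X,X_k).
\end{align*}
Take expectations, use Eq.~\ref{eq:dist}, and add $\lambda$ times Eq.~\ref{eq:loss}.
\end{proof}

For $\lambda=1$, Eq.~\ref{eq:key} says exactly that $\Erase$ is a nearest-point map. Other values give new cases. For example, let $\cS=\{s_1,s_2,\dots\}$ and $\cX=\cS\cup\{o\}$, with $d(s_i,s_j)=1$ for $i\ne j$ and $d(o,s_n)=1+1/n$. This is a metric because all nonzero distances lie in $[1,2]$. The text $o$ has no nearest point in $\cS$, but the map that fixes $\cS$ and sends $o$ to $s_1$ satisfies Eq.~\ref{eq:key} with $\lambda=0$.

\subsection{Limitation}

The proof of Theorem~\ref{thm:main} has two pointwise inequalities where the original has an identity and four inequalities between expectations. It uses the same eraser and the same four facts: the Lipschitz property, minimality, Eq.~\ref{eq:loss}, and Eq.~\ref{eq:dist}. We therefore do not claim that it is conceptually simpler. Proposition~\ref{prop:general} is more general but no easier. The next subsection explains why a change of eraser cannot help. Neither proof above depends on it.

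\subsection{Rigidity Theorem}

\begin{theorem}[Rigidity Theorem, Informal]
Every universal eraser works for the reason given in Proposition~\ref{prop:general}.
\end{theorem}

\begin{theorem}[Rigidity Theorem, Formal]\label{thm:rigid}
Let $(\cX,d)$ be any metric space and $\mu$ any Borel probability measure on it. A Borel map $\Erase\colon\cX\to\cX$ is a universal eraser if and only if $\mu(\cS)=1$, the map takes values in $\cS$, and Eq.~\ref{eq:key} holds for some $\lambda\in[0,1]$.
\end{theorem}

We defer the proof to Appendix~\ref{sec:proof}. Since one $\lambda$ must serve all texts, a single ambiguous text can constrain the eraser everywhere.

\begin{corollary}\label{cor:nearest}
Suppose that some text $y$ has two nearest points $s,s'\in\cS$ at distance $r$, and that no point of $\cS$ is at distance at most $r$ from both. Then every universal eraser sends every text to a nearest point of $\cS$.
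\end{corollary}

\begin{proof}
The point $z=\Erase(y)$ lies in $\cS$, so $d(z,y)\ge r$ and, without loss of generality, $d(z,s)>r$. Eq.~\ref{eq:key} for the pair $y,s$ then forces $\lambda=1$.
\end{proof}

For instance, the corollary applies to strings under the edit distance with $\cS=\{\texttt{aa},\texttt{bb}\}$ and $y=\texttt{ab}$.

\medskip\noindent\textbf{Remark (Implications).}
On the spaces of Corollary~\ref{cor:nearest}, the eraser produced by any proof of the impossibility theorem is that of \citet{sato2023}, up to ties. This is a statement about erasers and not a lower bound on the length of proofs. It also uses universality in full, that is, over all prompt distributions, all losses, and all $\delta\in[0,1]$. A narrower class of instances may admit other erasers.

\section{Related Work}

The closest work is \citet{sato2023}. The impossibility theorem, the set $\cS$, the nearest-point eraser, and the Lipschitz comparison are theirs, as is the resampling idea in Appendix~\ref{sec:ext}. To our knowledge, the counterexample, Proposition~\ref{prop:general}, and Theorem~\ref{thm:rigid} are new.

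Other impossibility results use different models and do not give Eqs.~\ref{eq:erased} and~\ref{eq:quality}. \citet{sadasivan2023} limit detection when human and machine text are close in distribution. \citet{zhang2023} remove watermarks efficiently by a random walk, given quality and perturbation oracles. They also point out that the adversary of \citet{sato2023} is computationally unbounded, which is true of the erasers here as well. \citet{francati2025} find the rate of symbol corruption beyond which soundness and robustness are incompatible.

Both endpoints of Eq.~\ref{eq:key} are classical. The case $\lambda=1$ is best approximation, or minimum-distance decoding. The case $\lambda=0$ is best coapproximation, introduced for normed spaces by \citet{franchetti1972} and studied in metric spaces by \citet{narang1992}. The choice of $\lambda$ in Appendix~\ref{sec:proof} follows the one-dimensional extension step of the Hahn--Banach theorem.

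\section{Conclusion}

The impossibility theorem for text watermarks follows from one pointwise estimate. With nearest points, this estimate is a condensed form of the original proof. With one extra parameter, it covers exactly the cases in which a universal eraser exists. On some countable spaces no universal eraser exists, and there the theorem holds only up to an arbitrarily small error.

\appendix

\section{Proof of Theorem \ref{thm:rigid}}\label{sec:proof}

\begin{proof}
Sufficiency is Proposition~\ref{prop:general}. For necessity, let $T$ be a universal eraser. We test it on pairs $(X,Y)$ of random texts with $X\sim\mu$ and $d(X,Y)$ bounded. In each test the prompt is $C=(X,Y)$, the maps $f$ and $g(\cdot,k)$ are the two projections, $\varepsilon'=\E[d(X,Y)]$, and $\delta=1$.

\emph{Step 1 ($T$ takes values in $\cS$).}
Fix $y$, and choose $R$ with $\Pr[d(X,y)\le R]>0$. Let $Y=y$ on this event and $Y=X$ otherwise. Take $\cL=0$ and $\varepsilon=1$. If $T(y)\notin\cS$, then the detector that flags only $T(y)$ satisfies Eq.~\ref{eq:fp} and violates Eq.~\ref{eq:erased}. Hence $T(y)\in\cS$.

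\emph{Step 2 (a loss that penalizes $T$).}
Take the detector that flags nothing and the $1$-Lipschitz loss $\cL(x,(s,y))=-d(x,T(y))$. Define
\begin{align*}
a(s,y)=d(s,T(y))-d(y,T(y)),\qquad b(s,y)=d(s,T(y))-d(s,y).
\end{align*}
Then $\cL(Y,C)-\cL(X,C)=a(X,Y)$, which is bounded, and $\cL(T(Y),C)-\cL(X,C)=b(X,Y)+d(X,Y)$. Eq.~\ref{eq:quality} applies for every $\varepsilon>\max\{0,\E[a(X,Y)]\}$, so
\begin{align}
\E[b(X,Y)]\le\max\{0,\E[a(X,Y)]\}. \label{eq:test}
\end{align}
For $Y=X$, this reads $\E[d(X,T(X))]\le0$. Thus $X=T(X)\in\cS$ almost surely, and $\mu(\cS)=1$. Moreover, $T$ fixes every $s\in\cS$, so $a(s,s)=b(s,s)=0$.

\emph{Step 3 (two-point tests).}
For $u=(s,y)$ and $v=(s',y')$ in $\cS\times\cX$ and for $w,w'\ge0$, we claim that
\begin{align}
w\,b(u)+w'b(v)\le\max\{0,\ w\,a(u)+w'a(v)\}. \label{eq:two}
\end{align}
By homogeneity, we may assume that $w+w'\le\min\{\mu(\{s\}),\mu(\{s'\})\}$. Start from the law of $(X,X)$, move mass $w$ from $(s,s)$ to $u$, and move mass $w'$ from $(s',s')$ to $v$. The first marginal is still $\mu$, and Eq.~\ref{eq:test} for the new law is Eq.~\ref{eq:two}.

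\emph{Step 4 (choice of $\lambda$).}
Taking $w=1$ and $w'=0$ gives $b\le\max\{0,a\}$ on $\cS\times\cX$. Therefore
\begin{align*}
\lambda\stackrel{\text{def}}{=}\sup\bigl(\{0\}\cup\{b(u)/a(u)\mid u\in\cS\times\cX,\ a(u)>0\}\bigr)
\end{align*}
lies in $[0,1]$, and $b(v)\le\lambda a(v)$ whenever $a(v)\ge0$. Now let $a(v)<0$. Then $b(v)\le0$, so $b(v)/a(v)\ge0$. For every $u$ with $a(u)>0$, Eq.~\ref{eq:two} with $w=1/a(u)$ and $w'=-1/a(v)$ gives $b(u)/a(u)\le b(v)/a(v)$. Hence $\lambda\le b(v)/a(v)$, and again $b(v)\le\lambda a(v)$. The inequality $b\le\lambda a$ on $\cS\times\cX$ is a rearrangement of Eq.~\ref{eq:key}.
\end{proof}

\section{Extension of Theorem \ref{thm:main}}\label{sec:ext}

\citet[Theorem B.1]{sato2023} also allow false positives, with a randomized eraser that knows the law of $X_k$. Their eraser samples from the posterior under an auxiliary watermark of distortion at most $\varepsilon'$. We use an optimal coupling in its place, which removes the dependence on $\varepsilon'$. Eq.~\ref{eq:line} then holds in expectation.

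\begin{theorem}
Let $\mu$ and $q$ be discrete distributions on $\cX$. There is a randomized map $\Erase$, depending only on $\mu$, $q$, and $d$, with the following property. Suppose that $X_k\sim q$ and that the conditions of Section~\ref{sec:setting} hold, with Eq.~\ref{eq:fp} weakened to $\Pr[\Detect(X,k)=\False]\ge1-\delta$. Then $\Pr[\Detect(\Erase(X_k),k)=\False]\ge1-\delta$, and Eq.~\ref{eq:quality} holds.
\end{theorem}

\begin{proof}
Let $\pi$ minimize $\sum_{s,y}\pi(s,y)d(s,y)$ among the couplings of $\mu$ and $q$. It exists by a standard argument. A minimizing sequence has a pointwise convergent subsequence. The limit has the right marginals by dominated convergence, since every coupling is bounded at $(s,y)$ by $\min\{\mu(\{s\}),q(y)\}$, and it is optimal by Fatou's lemma.

When $q(y)>0$, let $\Erase(y)=s$ with probability $\pi(s,y)/q(y)$, using fresh randomness. Otherwise let $\Erase(y)=y$. The pair $(\Erase(X_k),X_k)$ has law $\pi$. In particular $\Erase(X_k)\sim\mu$, which gives the detection claim. Since $(X,X_k)$ is another coupling of $\mu$ and $q$,
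\begin{align*}
\E[\cL(\Erase(X_k),C)-\cL(X_k,C)]\le\E[d(\Erase(X_k),X_k)]\le\E[d(X,X_k)]\le\varepsilon'.
\end{align*}
Adding Eq.~\ref{eq:loss} gives Eq.~\ref{eq:quality}.
\end{proof}

\end{document}
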